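# Forbidden subgraphs and the sample complexity of the local clustering coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a vertex of an $m$-edge graph *heavy* if it lies in at least $pm$ triangles. De Lima, da Silva and Vignatti estimate the local clustering coefficients of all heavy vertices, within relative error $\varepsilon$, from $\mathcal O(\log\Delta)$ random edges, where $\Delta$ is the maximum degree. On planar graphs they need only $\mathcal O(1)$ edges. We determine which forbidden subgraphs allow such a saving. For fixed $\varepsilon\le 1/4$, $p\le 1/16$ and failure probability, the sample size needed on $H$-free graphs is $\mathcal O(1)$ if $H$ becomes a forest after deleting an independent set, and $\Theta(\log\Delta)$ otherwise. In the second case, for large $\Delta$, a weighted sample needs $\Omega(\log\Delta/(\varepsilon^2p))$ edges even when it is chosen with full knowledge of the graph. The VC-dimension does not detect this boundary. The dichotomy extends to samples of $k$-cliques, with treewidth at most $k-1$ in place of forests. We also show that, on every subgraph-closed class with sufficiently many heavy vertices, the union bound is optimal for uniform sampling, up to constant factors in the sample size and in $p$.

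**Keywords:** clustering coefficient · sampling · VC-dimension · forbidden subgraphs · treewidth.

## 1 Introduction

In many networks, two neighbors of a vertex tend to be adjacent. The *local clustering coefficient* [13] records this tendency at each vertex. Computing it amounts to counting the triangles through the vertex, and its higher-order versions [14] are built from counts of larger cliques.

A single sample of edges can serve all vertices at once: each sampled edge is credited to the common neighbors of its endpoints. De Lima, da Silva and Vignatti (2022) [8] analyzed this estimator through the VC-dimension of an associated range space. They proved that the dimension is at most $\lfloor\lg(\Delta-1)\rfloor+1$, that this is attained, and that it is at most 2 for planar graphs.

These results do not decide when a constant sample suffices. The VC-dimension accounts for the worst distribution on the edges. The algorithm uses the uniform distribution, which may give a shattered set almost no weight. We study the sample size itself.

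### 1.1 Related Works

The analysis in [8] rests on the sample bound of Li, Long and Srinivasan (2001) [7] for abstract range spaces. Sarpe and Gionis (2025) [11] refined the dimension bound, essentially replacing $\Delta$ by the maximum, over all edges, of the smaller endpoint degree. Both bounds are logarithmic on classes for which we obtain a constant (see Theorem 3). Wedge sampling, studied by Seshadhri, Pinar and Kolda (2013) [12], is a different kind of estimator, and our lower bounds do not apply to it.

Several of our tools come from earlier work. Lemma 1 is a standard embedding argument, used for counting cliques by Gao, Wu and Xue (2023) [4]. The averaging in Theorem 2 is a simple form of dependent random choice [3]. Random ranges that defeat all small samples go back to Komlós, Pach and Woeginger (1992) [6]. The join of an independent set with a graph of large girth is a standard example in the theory of chromatic thresholds [1].

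For larger cliques we need higher-dimensional analogues of graphs of large girth. Such objects were constructed by Januszkiewicz and Świątkowski (2006) [5], Arzhantseva et al. (2009) [2], and Otto (2012) [10]. Our application also needs a polynomial size bound, so we include a proof (Lemma 3). It combines chains in the spirit of [10] with tree-indexed invariants of words similar to those of Monroe and Sinha (2020) [9].

### 1.2 Our Results

Fix $k\ge2$. We sample $k$-cliques in order to count the $(k+1)$-cliques through each heavy vertex, so $k=2$ is the setting of [8]. Call a graph $H$ *$k$-reducible* if it has an independent set $I$, possibly empty, such that $H-I$ has treewidth at most $k-1$. The 2-reducible graphs are known as *near-bipartite* graphs.

In Section 3.1 we show that, if $H$ is $k$-reducible with $h$ vertices and $|I|=s$, then
$$\mathcal O\left(\frac{1}{\varepsilon^2p}\left((s+1)\log\frac4p+\log\frac{kh}{\delta}\right)\right)$$
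samples suffice on every $H$-free graph, with failure probability $\delta$ (Theorem 2). For $k=2$ we also determine when $H$-free graphs have bounded VC-dimension (Theorem 3). That condition is strictly stronger.

In Section 3.2 we consider arbitrary subgraph-closed classes. A graph with $N$ heavy vertices has a subgraph that needs $\Omega_k(\log N/(\varepsilon^2p))$ uniform samples at a threshold $\Omega_k(p)$, provided that $\varepsilon\le1/4$, $N\ge p^{-8k}$ and $N$ is large in terms of $k$ and $\varepsilon$ (Theorem 4). In this range, no analysis improves on the union bound by more than these constant factors. It follows that the term $s\log(1/p)$ above is sometimes necessary (Corollary 1).

In Section 3.3 we treat graphs $H$ that are not $k$-reducible. For $\varepsilon\le1/4$, $p\le1/16$ and large $\Delta$, some $H$-free graph requires $\Omega_{H,k}(\log\Delta/(\varepsilon^2p))$ cliques in every accurate weighted sample (Theorem 5). This matches the upper bound in $\Delta$, $\varepsilon$ and $p$, and completes the dichotomy (Corollary 2).

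## 2 Preliminaries

Graphs are finite and simple, and need not be connected. A graph is *$H$-free* if it has no subgraph, induced or not, isomorphic to $H$. Throughout, $0<\varepsilon,\delta,p<1$.

### 2.1 Cliques and Local Clustering Coefficient

Let $m_k(G)$ be the number of $k$-cliques of $G$. The *range* $\tau_v$ of a vertex $v$ is the set of $k$-cliques all of whose vertices are adjacent to $v$. Put $T_v=|\tau_v|$.

**Definition 1.** *A vertex $v$ is* $p$-heavy *if $T_v\ge p\,m_k(G)>0$.*

For $k=2$, a vertex of degree $\delta_v$ has local clustering coefficient $l(v)=T_v/\binom{\delta_v}{2}$. Relative errors for $l(v)$ and $T_v$ therefore coincide, and the $p$-heavy vertices are those covered by the guarantee in [8].

We use two standard facts about treewidth. A chordal graph with clique number at most $k$ has treewidth at most $k-1$. A graph with at most $h$ vertices and treewidth at most $k-1$ is a subgraph of a *$(k-1)$-tree* on $\max\{h,k\}$ vertices. Such a graph is built from $K_k$ by repeatedly joining a new vertex to $k-1$ vertices of an existing $k$-clique.

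### 2.2 Samples and VC-dimension

**Definition 2.** *A* weighted sample *is a set $S$ of $k$-cliques with real weights $a_Q$. Its estimate for $v$ is $\tilde T_v=\sum_{Q\in S\cap\tau_v}a_Q$. It is* $(p,\varepsilon)$-accurate *if $|\tilde T_v-T_v|\le\varepsilon T_v$ for every $p$-heavy $v$.*

A *uniform sample of size $r$* consists of $r$ independent uniform draws of a $k$-clique, each adding $m_k(G)/r$ to the weight of the clique drawn. For $k=2$ this is the algorithm of [8]. In that case, $\mathrm{VCDim}(G)$ is the largest size of a *shattered* edge set, that is, a set $S$ whose subsets all have the form $S\cap\tau_v$.

The following standard bound is our benchmark.

**Theorem 1.** *If $G$ has at most $N$ vertices that are $p$-heavy, a uniform sample of size $r\ge\frac{3}{\varepsilon^2p}\ln\frac{2N}{\delta}$ is $(p,\varepsilon)$-accurate with probability at least $1-\delta$. One can always take $N=\Delta/p$.*

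*Proof.* By the Chernoff bound, the estimate of a given heavy vertex fails with probability at most $2e^{-\varepsilon^2pr/3}$. Take a union bound. Each $k$-clique lies in at most $\Delta$ ranges, so $\sum_vT_v\le\Delta\, m_k(G)$, which gives the last statement. □

## 3 Sample Size on Subgraph-Closed Classes

We first bound the number of heavy vertices. We then show that this number governs the sample size, and finally construct $H$-free graphs in which it is large.

### 3.1 Upper Bound and VC-Dimension Results

For a family $\mathcal F$ of $k$-cliques, let $\partial\mathcal F$ be the family of $(k-1)$-subsets of its members.

**Lemma 1.** *If $|\mathcal F|>h|\partial\mathcal F|$, then the union of the cliques in $\mathcal F$ contains every graph with at most $h$ vertices and treewidth at most $k-1$.*

*Proof.* While some $(k-1)$-set lies in at least one and at most $h$ remaining members, remove those members. At most $h|\partial\mathcal F|$ members are removed, so some remain. Every $(k-1)$-subset of a remaining member now lies in more than $h$ of them. Embed the $(k-1)$-tree from Section 2.1 greedily, sending its $k$-cliques to remaining members. Each new vertex has more than $h$ possible images, and fewer than $h$ are in use. □

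**Theorem 2.** *Let $H$ have $h$ vertices and an independent set $I$ of size $s$ such that $H-I$ has treewidth at most $k-1$. Then an $H$-free graph has at most $kh(4/p)^{s+2}$ vertices that are $p$-heavy. Hence a uniform sample of size*
$$r\ge\frac{3}{\varepsilon^2p}\left((s+2)\ln\frac4p+\ln\frac{2kh}{\delta}\right)$$
*is $(p,\varepsilon)$-accurate with probability at least $1-\delta$.*

*Proof.* Let $G$ be $H$-free with $N\ge1$ heavy vertices, and put $M=m_k(G)$. We may assume $N\ge4s/p$, since otherwise the bound holds.

Call a $k$-clique *rich* if it lies in the ranges of at least $pN/2$ heavy vertices. The heavy ranges have total size at least $pNM$. Cliques that are not rich contribute at most $pNM/2$, so at least $pM/2$ cliques are rich.

A $(k-1)$-subset of a rich clique has at least $pN/2$ common neighbors, so it lies in at least that many $k$-cliques. The number of such subsets is therefore at most $2kM/(pN)$.

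Choose a uniform $s$-set $X$ of heavy vertices. A rich clique lies in $\tau_x$ for all $x\in X$ with probability at least $((pN/2-s)/N)^s\ge(p/4)^s$. Fix $X$ for which the family $\mathcal F$ of these rich cliques has size at least $(p/2)(p/4)^sM$.

Every vertex covered by $\mathcal F$ is adjacent to all of $X$. Thus a copy of $H-I$ in the union of $\mathcal F$ would extend to a copy of $H$. By Lemma 1,
$$\frac p2\left(\frac p4\right)^sM\le|\mathcal F|\le h|\partial\mathcal F|\le\frac{2khM}{pN}.$$
This gives $N\le kh(4/p)^{s+2}$. Now apply Theorem 1. □

This bound cannot be obtained from the VC-dimension. Let $Y_j$ be a star with $j$ edges joined completely to $j$ new independent vertices. Define $Z_j$ in the same way from a matching with $j$ edges.

**Theorem 3.** *Let $k=2$. The $H$-free graphs have bounded VC-dimension if and only if, for some $j$, the graph $H$ is a subgraph of both $Y_j$ and $Z_j$. Otherwise there are $H$-free graphs $G$ with arbitrarily large $\Delta$ and $\mathrm{VCDim}(G)\ge\lg\Delta-1$.*

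*Proof.* A shattered set of $d=2j^2$ edges contains a star or a matching with $j$ edges. These $j$ edges lie together in at least $2^{d-j}\ge j$ ranges, so the graph contains $Y_j$ or $Z_j$. This proves sufficiency.

Conversely, take a star or a matching with $d$ edges. For each subset of its edges, add a vertex adjacent exactly to their endpoints. (For a matching, this is the construction in [8].) The $d$ edges are shattered, and $\Delta\le2^{d+1}$. The graph is contained in $Y_{2^d}$ or $Z_{2^d}$, respectively. If the condition on $H$ fails, one of the two constructions is $H$-free for every $d$. □

For example, let $H$ consist of two disjoint triangles. All triangles of $Y_j$ share a vertex, so $H$-free graphs reach VC-dimension $\lg\Delta-1$. Nevertheless, Theorem 2 applies with $s=2$.

### 3.2 Optimality of the Union Bound

Both of our lower bounds hide a random sign at each heavy vertex by deleting some of its edges.

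Let $\varepsilon\le1/4$. Let $G_0$ be a $(k+1)$-partite graph with classes $W,V_1,\dots,V_k$, where $|W|=N$. Let $\mathcal B$ be the set of its $k$-cliques that avoid $W$. Suppose that $t>0$ satisfies the following.

**Property (∗)** Every $w\in W$ has $T_w\ge2t$, and every vertex of $V_1$ lies in at most $t/\ln^2N$ cliques of $\mathcal B$.

Put $\theta_w=t/T_w\le1/2$. For $S\subseteq\mathcal B$, define
$$\lambda(S)=\frac1N\sum_{w\in W}\theta_w|S\cap\tau_w|.$$

Form a random subgraph $G'$ as follows. Each $w\in W$ receives an independent uniform sign $\sigma_w\in\{-1,1\}$. Each edge from $w$ to $V_1$ is then kept independently with probability $(1+2\sigma_w\varepsilon)\theta_w$. All other edges are kept.

Primed symbols refer to $G'$. Let $\mathcal E$ be the event that
$$|T'_w-(1+2\sigma_w\varepsilon)t|\le\varepsilon t/2\quad\text{for all }w\in W.$$
On $\mathcal E$ we have $T'_w\ge t/4$. We say that $S\subseteq\mathcal B$ *succeeds* if some weights on $S$, which may depend on $G'$, estimate $T'_w$ within relative error $\varepsilon$ for all $w\in W$.

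**Lemma 2.** *Assume Property (∗), with $N$ sufficiently large in terms of $\varepsilon$. Then $\Pr(\mathcal E)\ge1/2$. Moreover, every fixed $S\subseteq\mathcal B$ with $\lambda(S)\le\ln N/(80\varepsilon^2)$ satisfies*
$$\Pr(\mathcal E\text{ holds and }S\text{ succeeds})\le2^{(|S|+1)^2}e^{-\sqrt N/8}.$$

*Proof.* Each clique of $\tau_w$ belongs to $\mathcal B$ and has exactly one vertex in $V_1$. Given $\sigma_w$, the count $T'_w$ is thus a sum of independent variables in $[0,t/\ln^2N]$, with mean $(1+2\sigma_w\varepsilon)t\in[t/2,3t/2]$. By the Chernoff bound, $\mathcal E$ fails with probability at most $2N\exp(-\varepsilon^2\ln^2N/18)\le1/2$.

Suppose that $\mathcal E$ holds and $S$ succeeds. If $\sigma_w=1$, the estimate for $w$ is at least $(1-\varepsilon)(1+3\varepsilon/2)t>t$. If $\sigma_w=-1$, it is at most $(1+\varepsilon)(1-3\varepsilon/2)t<t$. Let $z_w\in\{0,1\}^S$ be the indicator vector of $S\cap\tau'_w$. Then a single linear threshold function $f$ satisfies $f(z_w)=\sigma_w$ for all $w$.

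Halfspaces in $\mathbb R^S$ have VC-dimension $|S|+1$. By the Sauer–Shelah lemma, there are at most $2^{(|S|+1)^2}$ threshold functions on $\{0,1\}^S$. Fix one of them, $f$.

At least $N/2$ vertices $w$ satisfy $\theta_w|S\cap\tau_w|\le2\lambda(S)$. Fix such a vertex and write $\theta=\theta_w$. The vector $z_w$ is determined by the decisions on $y\le|S\cap\tau_w|$ edges at $w$. Let $P_+$ and $P_-$ be the distributions of these decisions under the two signs. Then $\sum\sqrt{P_+P_-}=\rho^y$, where
$$\rho=\theta\sqrt{1-4\varepsilon^2}+\sqrt{(1-\theta)^2-4\varepsilon^2\theta^2}\ \ge\ 1-8\varepsilon^2\theta\ \ge\ e^{-10\varepsilon^2\theta}.$$
The Cauchy–Schwarz inequality gives $\rho^{2y}\le2\sum\min(P_+,P_-)$. Therefore
$$\Pr(f(z_w)\ne\sigma_w)\ge\tfrac12\sum\min(P_+,P_-)\ge\tfrac14e^{-40\varepsilon^2\lambda(S)}\ge\frac1{4\sqrt N}.$$
These events are independent for different $w$, so $f$ makes no error with probability at most $e^{-\sqrt N/8}$. A union bound over $f$ finishes the proof. □

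Put $\kappa=(k+1)^{-(k+1)}$ and $\gamma=\kappa/64$.

**Theorem 4.** *Let $\varepsilon\le1/4$, and let $N\ge p^{-8k}$ be sufficiently large in terms of $k$ and $\varepsilon$. Let $r\le\gamma\ln N/(\varepsilon^2p)$. Every graph $G$ with $N$ vertices that are $p$-heavy has a subgraph on which a uniform sample of size $r$ is $(\gamma p,\varepsilon)$-accurate with probability less than $1/2$.*

*Proof.* We first find a subgraph with Property (∗). Put $M=m_k(G)$. Every heavy vertex lies in a $k$-clique, so $M\ge N/k$.

Call a vertex *big* if it lies in more than $MN^{-1/(2k)}$ of the $k$-cliques. There are at most $kN^{1/(2k)}$ big vertices. They span at most $k^k\sqrt N\le pM/2$ of the $k$-cliques. Hence, for each heavy $w$, the family $\tau_w^*$ of cliques in $\tau_w$ having a vertex that is not big has size at least $pM/2$.

At least $N/2$ heavy vertices lie in at most $2kM/N$ of the $k$-cliques each. Call them *candidates*.

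Color the vertices independently and uniformly with $0,\dots,k$. A clique of $\tau_w^*$ *survives for $w$* if $w$ has color 0, the clique has colors $1,\dots,k$, and its vertex of color 1 is not big. This has probability at least $\kappa$. So, with probability at least $\kappa/2$, at least a fraction $\kappa/2$ of $\tau_w^*$ survives. Fix a coloring in which at least $\kappa N/4$ candidates have at least $\kappa pM/4$ surviving cliques each. Let $W$ consist of $N'=\lceil\sqrt N\rceil$ of these candidates.

Obtain $G_0$ by deleting the monochromatic edges, the big vertices of color 1, and the vertices of color 0 outside $W$. Put $R=|\mathcal B|$ and $t=\kappa pR/8$. In $G_0$, every $w\in W$ satisfies
$$M\ge R\ge T_w\ge\kappa pM/4\ge2t.$$
Since $p^2\ge N^{-1/(4k)}$, we also have
$$t\ge\kappa^2p^2M/32\ge MN^{-1/(2k)}\ln^2N'.$$
Thus Property (∗) holds, with $N'$ in place of $N$.

At most $2kMN'/N\le R$ of the $k$-cliques meet $W$, so $m_k(G')\le2R$. On $\mathcal E$, every $w\in W$ has $T'_w\ge t/4\ge\gamma p\,m_k(G')$, and is therefore $\gamma p$-heavy.

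Let $S$ be the set obtained by $r$ uniform draws from $\mathcal B$, independent of $G'$. Then
$$\mathbb E\,\lambda(S)\le\frac{rt}R\le\frac{\kappa\gamma\ln N'}{4\varepsilon^2}.$$
By Markov's inequality, $\lambda(S)>\ln N'/(80\varepsilon^2)$ has probability at most $20\kappa\gamma<1/10$. Also $r\le\varepsilon^{-2}N^{1/16}\ln N$, so $(r+1)^2=o(\sqrt{N'})$. By Lemma 2, the probability that $\mathcal E$ holds and $S$ succeeds is at most $1/5$. As $\Pr(\mathcal E)\ge1/2$, some outcome $G'$ in $\mathcal E$ makes $S$ succeed with probability at most $2/5$.

Finally, take a uniform sample from this $G'$. A draw that meets $W$ lies in no range $\tau'_w$ with $w\in W$. Replace each such draw by a fresh uniform draw from $\mathcal B$ that adds no weight. The estimates on $W$ do not change, and the resulting set is distributed as $S$. So the sample is accurate with probability at most $2/5$. □

By Theorems 1 and 4, a subgraph-closed class admits uniform samples of bounded size for all $\varepsilon,\delta,p$ exactly when, for every $p$, its number of $p$-heavy vertices is bounded. Theorem 4 also shows that the dependence on $s$ in Theorem 2 cannot be improved in general.

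**Corollary 1.** *Let $k=2$, $s\ge100$ and $\varepsilon\le1/4$. For all sufficiently small $p$, some $K_{s,s}$-free graph requires a uniform sample of size $\Omega(s\log(1/p)/(\varepsilon^2p))$ for $(p,\varepsilon)$-accuracy with probability $1/2$. The implied constant is absolute.*

*Proof.* Put $p'=p/\gamma$, $\theta=\sqrt{2p'}$ and $n=\lfloor\theta^{-s/3}\rfloor$, and let $p\to0$. The random graph $G(n,\theta)$ has at most $n^{2s}\theta^{s^2}=o(1)$ copies of $K_{s,s}$ in expectation. By the Chernoff bound, with high probability all degrees are $(1+o(1))\theta n$ and all neighborhoods span $(1+o(1))\theta^3n^2/2$ edges. All $n$ vertices are then $p'$-heavy. Since $s/6>16$, we have $n\ge(p')^{-16}$ for small $p$. Apply Theorem 4 with $p'$, noting that $\ln n=\Theta(s\log(1/p))$. □

### 3.3 The Logarithmic Lower Bound

We need graphs that have many cliques but whose small subgraphs have small treewidth. For $k=2$, regular bipartite graphs of large girth serve this purpose.

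**Lemma 3.** *For $k\ge2$ and $L\ge4$ there is $C\ge1$ such that, for every prime power $q$, some $k$-partite graph $B$ has these properties:*

*(a) it has at most $q^C$ vertices;*

*(b) every $(k-1)$-clique lies in exactly $q$ of the $k$-cliques;*

*(c) the first class has at least $q$ vertices, all lying in equally many $k$-cliques;*

*(d) every subgraph with at most $L$ vertices has treewidth at most $k-1$.*

*Proof.* A *word* is a finite sequence of letters $(c,\alpha)$, with *color* $c\in[k]=\{1,\dots,k\}$ and *value* $\alpha\in\mathbb F_q$.

A *pattern* is a tree with oriented edges and nodes colored from $[k]$, in which every subtree using exactly $j$ colors has at most $L^{j-1}$ nodes. In particular, adjacent nodes have different colors. Subtrees and reorientations of patterns are patterns. The number $C_0$ of patterns, up to isomorphism, depends only on $k$ and $L$.

A *placement* of a pattern $F$ in a word $g$ is a color-preserving map $\varphi$ from nodes to positions such that $\varphi(x)<\varphi(y)$ for each arc $x\to y$. It need not be injective. Its weight is the product, over the nodes $x$, of the value at $\varphi(x)$. Let $F(g)\in\mathbb F_q$ be the total weight of all placements. Write $g\equiv g'$ if $F(g)=F(g')$ for every pattern $F$.

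Sort the placements in a concatenation $gg'$ by the set of nodes sent into $g$. This expresses $F(gg')$ as a polynomial in the values of subtrees of $F$ on $g$ and on $g'$. Hence $\equiv$ respects concatenation. Also $(c,\alpha)(c,\beta)\equiv(c,\alpha+\beta)$, and $(c,0)$ is equivalent to the empty word. The classes therefore form a group $\Gamma$, of order at most $q^{C_0}$.

For $A\subseteq[k]$, let $\pi_A$ erase the letters with colors in $A$. This leaves $F(g)$ unchanged if $F$ avoids these colors, and makes it zero otherwise. So $\pi_A$ is an endomorphism of $\Gamma$, and $\pi_A\pi_{A'}=\pi_{A\cup A'}$. Its image $\Gamma_A$ is its set of fixed points. Omitting braces for single colors, we have $\Gamma_A=\bigcap_{a\in A}\Gamma_a$. This subgroup has order 1 if $|A|=k$, and order $q$ if $|A|=k-1$.

An *$(A,b)$-pattern* is a pattern with a directed path, possibly of length zero, from a node with color in $A$ to a node of color $b$.

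**Claim.** *An element $g$ lies in $\Gamma_A\Gamma_b$ if and only if $F(g)=0$ for every $(A,b)$-pattern $F$.*

Suppose $g=g_1g_2$, where the word $g_1$ avoids $A$ and the word $g_2$ avoids $b$. A placed path would have to start in $g_2$ and end in $g_1$, which is impossible.

For the converse, put $g'=\pi_A(g)\,\pi_{A\cup\{b\}}(g)^{-1}\pi_b(g)\in\Gamma_A\Gamma_b$. Then $\pi_A(g')=\pi_A(g)$ and $\pi_b(g')=\pi_b(g)$. We prove $F(g)=F(g')$ by induction on the size of $F$. This is immediate if $F$ avoids $A$ or avoids $b$. Otherwise some reorientation of $F$ is an $(A,b)$-pattern, and it vanishes on both $g$ and $g'$.

The ends of an arc never share a position. So, if reversing an arc of $F$ gives $\bar F$ and deleting it leaves $F_1$ and $F_2$, then $F+\bar F=F_1F_2$ as functions on words. By induction, a reversal changes only the sign of $F(g)-F(g')$. This difference is thus zero, which proves the Claim.

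*The graph.* Class $c$ of $B$ consists of the cosets $g\Gamma_c$. Vertices of different classes are adjacent when their cosets intersect. Property (a) holds with $C=C_0+k$.

The cosets of any clique have a common element. Indeed, by induction and translation we may assume that they are $\Gamma_a$ for $a\in A$, together with $g\Gamma_b$. Then $g\in\Gamma_a\Gamma_b$ for each $a\in A$. By the Claim, $g\in\Gamma_A\Gamma_b$, so $g\Gamma_b$ meets $\Gamma_A$.

Consequently, the $k$-cliques correspond bijectively to the elements of $\Gamma$. Those containing a given clique with color set $A$ correspond to a coset of $\Gamma_A$. This gives (b) and (c).

*No short induced cycles.* Suppose $v_1,\dots,v_n$ is an induced cycle with $4\le n\le L$. Read indices modulo $n$, and let $c_i$ be the class of $v_i$. Choose $g_i\in v_i\cap v_{i+1}$ and put $u_i=g_{i-1}^{-1}g_i\in\Gamma_{c_i}$. Then $u_1\cdots u_n=1$. Represent each $u_i$ by a word avoiding $c_i$, which we call *block $i$*.

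The cosets $v_{i-1}$ and $v_{i+1}$ are disjoint, so $u_i\notin\Gamma_{c_{i-1}}\Gamma_{c_{i+1}}$. By the Claim, there is a smallest $(\{c_{i-1}\},c_{i+1})$-pattern $F_i$ with $F_i(u_i)\ne0$. It avoids the color $c_i$. Fix a directed path in it from a node $x_i$ of color $c_{i-1}$ to a node $y_i$ of color $c_{i+1}$.

Join $F_1,\dots,F_n$ into a tree $F$ by the arcs $y_i\to x_{i+1}$ for $1\le i<n$. Every outside neighbor of $F_i$ has color $c_i$. Consider a subtree that uses $j$ colors and meets more than one piece. If it meets $F_i$, it uses $c_i$. Its part in $F_i$ thus uses at most $j-1$ colors and has at most $L^{j-2}$ nodes. The subtree has at most $L^{j-1}$ nodes in all, so $F$ is a pattern.

Consider a placement of $F$ in the word $u_1\cdots u_n$. By induction, $x_i$ lies in block $i$ or later: the node $x_{i+1}$ comes after $x_i$, and its color $c_i$ is absent from block $i$. By backward induction, $y_i$ lies in block $i$ or earlier: it comes before $y_{i+1}$, and its color $c_{i+1}$ is absent from block $i+1$.

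Thus the path of $F_i$ lies in block $i$ for every $i$. Conversely, this condition satisfies all the joining arcs. Hence $F(u_1\cdots u_n)=\prod_i\Sigma_i$, where $\Sigma_i$ is the total weight of the placements of $F_i$ in the whole word whose path lies in block $i$.

Group these placements by the maximal subtree $F'$ that contains the path and is placed in block $i$, and by the positions of all other nodes. The neighbors of $F'$ lie outside block $i$, so they do not restrict its placement within the block. The weight of each group is thus a multiple of $F'(u_i)$. By minimality, this is zero unless $F'=F_i$. Therefore
$$F(u_1\cdots u_n)=\prod_iF_i(u_i)\ne0.$$
But every pattern vanishes on the identity, a contradiction.

So every induced subgraph on at most $L$ vertices is chordal. It is also $k$-partite, which gives (d). □

**Theorem 5.** *Suppose that $H$ is not $k$-reducible. There is $\beta=\beta(H,k)>0$ with the following property. For $\varepsilon\le1/4$, $p\le1/16$ and all $\Delta\ge\Delta_0(H,k,\varepsilon,p)$, some $H$-free graph of maximum degree at most $\Delta$ has no $(p,\varepsilon)$-accurate weighted sample with fewer than*
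$$\frac{\beta\ln\Delta}{\varepsilon^2p}$$
*cliques.*

*Proof.* Apply Lemma 3 with $L=\max\{|V(H)|,4\}$, taking for $q$ the largest power of 2 with $q^{C+1}\le\Delta$. Form $G_0$ by joining an independent set $W$ of $N=\lfloor q/k\rfloor$ new vertices to all of $B$. It has at most $\Delta$ vertices.

In any copy of $H$ in $G_0$, the vertices in $W$ would form an independent set. By (d), the remaining vertices would span a graph of treewidth at most $k-1$. Since $H$ is not $k$-reducible, $G_0$ and all its subgraphs are $H$-free.

Put $R=m_k(B)$. By (b), the graph $B$ has $kR/q$ cliques of size $k-1$. Hence
$$m_k(G_0)=R+NkR/q\le2R.$$
Take $t=8pR$. Every $w\in W$ has $T_w=R\ge2t$. By (c), a vertex of the first class lies in at most $R/q$ of the $k$-cliques of $B$, and $R/q\le t/\ln^2N$ for large $\Delta$. So Property (∗) holds, and $\lambda(S)=8p|S|$. On $\mathcal E$, every $w\in W$ is $p$-heavy in $G'$, because $T'_w\ge2pR$.

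Let $r_0=\ln N/(640\varepsilon^2p)$. There are at most $(R+1)^{r_0}$ sets $S\subseteq\mathcal B$ with $|S|\le r_0$, and $R\le q^{Ck}$. By Lemma 2, the probability that $\mathcal E$ holds and one of these sets succeeds is at most
$$(R+1)^{r_0}\,2^{(r_0+1)^2}e^{-\sqrt N/8}=\exp\left(\mathcal O_{H,k,\varepsilon,p}(\ln^2N)-\sqrt N/8\right)<\tfrac12.$$
So there is an outcome $G'$ in $\mathcal E$ for which none succeeds. Cliques that meet $W$ do not affect the estimates on $W$. Every accurate weighted sample of $G'$ therefore has more than $r_0$ cliques. Finally, $\ln N\ge\ln\Delta/(2C+2)$ for large $\Delta$. □

Theorems 1, 2 and 5 together give the dichotomy.

**Corollary 2.** *Fix $H$, $k\ge2$, $\varepsilon\le1/4$, $p\le1/16$ and $\delta$. Consider the least size at which a uniform sample is $(p,\varepsilon)$-accurate with probability at least $1-\delta$ on all $H$-free graphs of maximum degree at most $\Delta$. As $\Delta\to\infty$, this size is $\mathcal O(1)$ if $H$ is $k$-reducible, and $\Theta(\log\Delta)$ otherwise. The same holds for the worst-case size of a smallest accurate weighted sample.*

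For instance, when $k=2$, forbidding $K_4$ or the octahedron $K_{2,2,2}$ leaves the sample size logarithmic. The corollary also holds for a finite list of forbidden subgraphs, with a constant bound exactly when some member is $k$-reducible. To see this, take $L$ at least as large as every member in the proof of Theorem 5.

## 4 Conclusion

For small fixed $\varepsilon$ and $p$, the $\log\Delta$ in the edge sample of [8] can be removed on $H$-free graphs exactly when $H$ is near-bipartite. This includes classes whose VC-dimension is within an additive constant of the largest possible. For every other $H$, neither a different choice of edges nor a reweighting removes it. These lower bounds concern estimators of the form in Definition 2, and not arbitrary query algorithms.

One question remains open. For near-bipartite $H$, the number of heavy vertices is $\mathcal O_H(p^{-s-2})$, and the exponent has the right order for $H=K_{s,s}$. We do not know the correct exponent for each individual $H$.
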